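# The cost of exact filtering with a black-box simulator in state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter needs only a simulator of the state transition, but its particles are not draws from the filtering distribution. We determine the cost of removing this defect. Consider an algorithm that accesses an atomless transition kernel only through independent simulations, has locally bounded mean cost, and is exact on a class of kernels closed under small smooth perturbations. For every model in the class, we prove that it needs on average at least $\Lambda_T^2$ simulations per independent draw from the filter at time $T$. The quantity $\Lambda_T$ is explicit, and it grows linearly in $T$ for strongly mixing models with informative observations. The same bound holds for the product of cost and relative variance of bounded unbiased likelihood estimators. It also holds for the worst-case cost per effective sample of Markov chain Monte Carlo (MCMC) smoothers, whether on path space or of pseudo-marginal type. In this setting the quadratic cost of particle MCMC is therefore optimal, and backward sampling has no exact substitute. For strongly mixing models with known bounds, we construct an exact sampler with the matching mean cost $O(T^2)$. If the transition density on $[0,1]^d$ is also $s$-Hölder, a particle-kernel density estimator yields exact draws whose cost has tail $O(n^{-s/(2s+d)})$ uniformly in $T$, and we prove that this exponent is optimal.

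## 1. Introduction

### 1.1. Background

Let $\{X_t\}$ be a hidden Markov chain with transition kernel $\tau$, and let $\pi_T$ be the law of $X_T$ given $T$ noisy observations. In many applications $\tau$ can be simulated but its density cannot be evaluated. The bootstrap particle filter works under this restriction, but it returns dependent points whose law is only close to $\pi_T$. For this reason, Crisan and Míguez [5] could not use the classical theory of kernel density estimation, and had to develop a separate theory for particle-kernel estimators. One may ask whether the difficulty is intrinsic. Could a better algorithm, using the same simulator, produce independent draws from $\pi_T$ at a comparable cost?

Several exact methods need only a simulator, and the known guarantees under strong mixing are all of order $T^2$. The unbiased likelihood estimator of the particle filter has bounded relative variance with $O(T)$ particles [4]. Particle MCMC [1] mixes in $O(1)$ iterations with $O(T)$ particles [2, 17]. Lee, Doucet and Łatuszyński [15] obtain perfect samples in mean time $O(T^2)$, given a guaranteed lower bound on the probability of visiting an artificial atom.

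If the transition density can be evaluated, backward sampling reduces the cost of mixing to $O(T\log T)$ and the cost per effective sample to $O(T)$ [13]. Its known replacements for intractable densities either introduce an approximation [16] or require more than a simulator [6]. Dau and Chopin [6] anticipate that some knowledge of the model must be needed.

The lower bounds that we know concern particular algorithms or restricted families, such as conditional particle filters [2], splitting schemes [19] and myopic particle methods [9]. There are also impossibility theorems for other exact simulation problems [3, 12]. None of these excludes an exact simulator-based method of linear cost. The usual information inequality does not exclude it either, because a stable filter hardly depends on the remote past.

### 1.2. Contributions

We allow arbitrary adaptive use of the simulator and count only the simulations. The algorithm has no access to the simulator's random numbers. It must have locally bounded mean cost, and it must be exact on a class of atomless kernels that is closed under small trigonometric perturbations. This class can be an arbitrarily small neighbourhood of one model.

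The main result, Theorem 4.1, gives a single lower bound $\Lambda_T(\tau)^2$, valid at every kernel $\tau$ in the class, for three quantities:

- the mean cost per independent draw from $\pi_T$;
- the mean cost times the relative variance of a bounded unbiased likelihood estimator;
- the mean cost per iteration times the worst-case autocorrelation time of an MCMC smoother, on path space or of pseudo-marginal type.

The bound requires no mixing assumption, and its constant is sharp in the second case. We have $\Lambda_T\ge cT$ for strongly mixing models with informative observations, and for the linear Gaussian models of Example 4.1. On the former class, every exact simulator-based kernel on path space suffers from path degeneracy (Corollary 4.1).

The proof rests on a rigidity property. Exactness under small, rapidly oscillating perturbations forces an algorithm to remain exact, to first order, when the kernel is allowed to depend on the starting point of the simulated trajectory. That enlarged model has no forgetting, so all $T$ observations carry information about the initial state. The classical ingredients are the sequential information inequality [20] and Wiener's method of detecting atoms by averaging over frequencies.

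We then give two constructions for strongly mixing models with known bounds. Theorem 5.1 gives an exact sampler of mean cost $O(T^2)$. It builds on [15], but it needs no tuned atom and no information about normalizing constants. Theorem 5.2 treats samplers with infinite mean cost. For $s$-Hölder densities, the particle-kernel estimator can be debiased to give exact draws whose cost has a tail of exponent $s/(2s+d)$, uniformly in time. No larger exponent is possible.

Our lower bounds concern exact methods only. Approximate sampling from a stable filter is much cheaper (Remark 5.1).

### 1.3. Organization of the paper

Section 2 defines the models and algorithms. Section 3 proves the rigidity properties, and Section 4 derives the lower bounds. The two samplers are constructed in Section 5, and Section 6 is a summary. Two technical proofs are given in the appendices.

## 2. Simulator-based filtering

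### 2.1. Notation

- **Measures and kernels.** The state space $\mathsf X$ is a Borel subset of $\mathbb R^d$, and $(f,\mu)=\int f\,d\mu$. For a Markov kernel $\tau$ and a bounded function $b(x,z)$, we write
$$\tau b(x)=\int b(x,z)\,\tau(dz|x),\qquad b^\tau(x,z)=b(x,z)-\tau b(x).$$
This includes functions of $z$ alone.

- **Functions.** We set $e_\omega(x)=\exp(\mathrm i\,\omega\cdot x)$ for $\omega\in\mathbb R^d$. A trigonometric polynomial is a finite linear combination of products $e_\omega(x)e_{\omega'}(z)$. The symbol $\dagger$ is an extra point at which every function on $\mathsf X$, including $e_0$, is set to zero.

- **Frequency averages.** We write $\langle F(\omega)\rangle$ for the limit, as $R\to\infty$, of the mean of $F$ under $\omega\sim N(0,R^2I)$. For any finite atomless complex measure $\nu$, dominated convergence gives
$$\langle e_\omega(x)\rangle=1\{x=0\},\qquad \Big\langle\int e_\omega(x-z)\,\nu(dz)\Big\rangle=0,\qquad \big\langle|(e_\omega,\nu)|^2\big\rangle=0.\tag{2.1}$$

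- **Random variables.** For complex variables, $\operatorname{Cov}(F,G)=E[FG]-E[F]E[G]$ and $\operatorname{sd}(F)=\|F-E[F]\|_2$.

### 2.2. State-space models

Fix a horizon $T\ge1$, an atomless prior $\tau_0$ and an observation record with bounded, positive likelihood functions $g_1,\dots,g_T$. All of these are known. The transition kernel $\tau$ is known only to belong to a class $\mathcal M$. The smoothing distribution is
$$\Pi^\tau(dx_{0:T})=\frac1{Z^\tau}\,\tau_0(dx_0)\prod_{t=1}^Tg_t(x_t)\,\tau(dx_t|x_{t-1}).$$
Here $Z^\tau$ is the likelihood of the record, and the last marginal of $\Pi^\tau$ is the filter $\pi_T^\tau$.

**A.1.** Every $\tau\in\mathcal M$ satisfies $\tau(\{z\}|x)=0$ for all $x,z$. For every $\tau\in\mathcal M$ and every real trigonometric polynomial $\psi$, the kernel
$$\tau_\theta(dz|x)=\big(1+\theta\psi^\tau(x,z)\big)\,\tau(dz|x)\tag{2.2}$$
belongs to $\mathcal M$ for all sufficiently small $|\theta|$.

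The admissible range of $\theta$ may depend on $\tau$ and $\psi$ in any way. Time-dependent kernels and static parameters can be included by adding coordinates to the state.

Define $\beta_{T+1}=1$ and $\beta_t=g_t\,\tau\beta_{t+1}$. Under $\Pi^\tau$, the path is a Markov chain with transitions
$$\frac{\beta_t(z)}{\tau\beta_t(x)}\,\tau(dz|x).\tag{2.3}$$
Let $\chi_t(x)^2$ be the chi-square divergence of (2.3) from $\tau(\cdot|x)$, and put
$$\chi_t(x)^2=\int\Big(\frac{\beta_t(z)}{\tau\beta_t(x)}-1\Big)^2\tau(dz|x),\qquad \Lambda_T(\tau)=\sum_{t=1}^TE_{\Pi^\tau}\big[\chi_t(X_{t-1})\big].\tag{2.4}$$

### 2.3. Algorithms

**Definition 2.1.** An *algorithm* draws a random seed and then makes a sequence of calls. Let $\mathcal F_i$ be generated by the seed and the first $i$ answers. Call $i$ submits an $\mathcal F_{i-1}$-measurable query $U_i\in\mathsf X$ and receives an answer $V_i$ with conditional law $\tau(\cdot|U_i)$. The algorithm halts at a stopping time that is a.s. finite for each $\tau\in\mathcal M$. A *statistic* is a measurable function of the completed run. The law of the seed, the rules and the statistics do not depend on $\tau$.

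To describe Markov chains in equilibrium, we also allow a *warm start*. The first $m$ calls, with $m$ deterministic, are then free, and the law of the run is reweighted by $W/E[W]$. Here $W\ge0$ is a bounded $\mathcal F_m$-measurable statistic with positive mean. Later answers keep their conditional laws. For example, simulating one trajectory from $\tau_0$ and taking $W=\prod_tg_t(X_t)$ supplies a path with law $\Pi^\tau$. An *ordinary* algorithm has $m=0$ and $W=1$.

We write $P_\tau$ and $E_\tau$ for the law of the run and its expectation. The *cost* $K$ is the number of calls after the first $m$. Sums over calls run over $1\le i\le m+K$.

**A.2.** For every $\tau\in\mathcal M$ and every perturbation (2.2), $E_{\tau_\theta}[K]$ is bounded for $\theta$ in a neighbourhood of zero.

**Definition 2.2.** An *MCMC smoother* is a Markov chain whose transitions are carried out by an algorithm that takes the current state as input. We require that, for every $\tau\in\mathcal M$:

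1. the law of a fixed statistic of a fixed warm start is invariant for the chain;
2. under this invariant law, a fixed function of the state is a path with law $\Pi^\tau$.

This covers every simulator-based kernel on $\mathsf X^{T+1}$ that preserves $\Pi^\tau$ for all $\tau\in\mathcal M$. It also covers the pseudo-marginal samplers of [1], whose warm start is a particle filter weighted by its likelihood estimate.

Let $X^{(1)},X^{(2)},\dots$ be the successive paths in equilibrium, and let $\bar K(\tau)$ be the mean cost of one transition. The worst-case integrated autocorrelation time of the initial state is
$$\mathrm{IAT}(\tau)=\sup_f\ \limsup_{N\to\infty}\frac{\operatorname{Var}\big(\sum_{n=1}^Nf(X_0^{(n)})\big)}{N\operatorname{Var}f(X_0^{(1)})},$$
where $f$ ranges over bounded real functions of positive variance.

## 3. The genealogy of an exact algorithm

Assumptions A.1 and A.2 hold throughout this section, and warm starts are allowed.

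### 3.1. Parents and scores

Define the *parent* of a point $z$ by $\mathsf p(z)=U_i$ if $z=V_i$ for some call $i$, and by $\mathsf p(z)=\dagger$ otherwise.

Since $\tau$ is atomless, $V_i$ a.s. differs from any given $\mathcal F_{i-1}$-measurable point. Hence the answers are distinct and $\mathsf p$ is well defined. For the same reason, the ancestors of an $\mathcal F_{i-1}$-measurable point are determined by the first $i-1$ calls.

Each call therefore has a finite *generation* $t(i)$, which is the least $t\ge1$ with $\mathsf p^t(U_i)=\dagger$. Its *root* is $O_i=\mathsf p^{t(i)-1}(U_i)$.

We shall adjoin independent paths to an algorithm by adding them to its warm start. By independence and the absence of atoms, this a.s. creates no parent relation between the two parts.

For bounded $\psi$, define the score
$$S(\psi)=\sum_i\psi^\tau(U_i,V_i).$$
Apart from its first $m$ terms, it is a stopped martingale with bounded increments, so it is square integrable.

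**Lemma 3.1.** *Fix a perturbation (2.2). Let $Y$ and $R$ be statistics with $|R|\le C(1+K)$. Suppose that, for all $\theta$ in a neighbourhood of zero,*
$$E_{\tau_\theta}[Y-\theta R]=0,\qquad E_{\tau_\theta}|Y-\theta R|^2\le C.$$
*Then $E_\tau[YS(\psi)]=E_\tau[R]$.*

See Appendix A for a proof.

### 3.2. From a point to its parent

The next lemma is the main tool. It applies to random sums $\sum_jw_j^\tau e_\omega(P_j)$, with points $P_j\in\mathsf X\cup\{\dagger\}$, of either of two types.

- **Type I.** The number of terms is fixed, the $P_j$ are statistics, and the weights are bounded statistics.
- **Type II.** There is one term for each call, with weight $w_i^\tau=D\,c_i\,b^\tau(U_i,V_i)$. Here $D$ is a bounded statistic, $b$ is a fixed bounded function, $|c_i|\le1$, and $(c_i,P_i)$ is an $\mathcal F_{i-1}$-measurable statistic.

**Lemma 3.2.** *Suppose that $E_\tau\big[\sum_jw_j^\tau e_\omega(P_j)\big]=0$ for all $\tau\in\mathcal M$ and all $\omega$. Then, for all $\tau\in\mathcal M$ and all $\xi,\zeta\in\mathbb R^d$,*
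$$E_\tau\Big[\sum_jw_j^\tau\,e_\xi(P_j)\,e_\zeta(\mathsf p(P_j))\Big]=0.\tag{3.1}$$

The sum in (3.1) is of the same type, with weights $w_j^\tau e_\xi(P_j)$ and points $\mathsf p(P_j)$. The lemma can therefore be iterated.

*Proof.* Fix $\tau$ and put $Y_\omega=\sum_jw_j^\tau e_{\xi+\omega}(P_j)$. Under (2.2) we have $b^{\tau_\theta}=b^\tau-\theta\,\tau(b^\tau\psi)$. The corresponding sum for $\tau_\theta$ is therefore $Y_\omega-\theta R_\omega(\psi)$, where $R_\omega=0$ for type I and
$$R_\omega(\psi)=D\sum_ic_i\,e_{\xi+\omega}(P_i)\,\tau(b^\tau\psi)(U_i)$$
for type II.

This sum has mean zero under $\tau_\theta$ by hypothesis. Its second moment is at most $C(1+E_{\tau_\theta}K)$, by boundedness for type I and by orthogonality of martingale increments for type II. Lemma 3.1 gives
$$E_\tau[Y_\omega S(\psi)]=E_\tau[R_\omega(\psi)].\tag{3.2}$$
Both sides are linear in $\psi$, so we may take the complex polynomial $\psi_\omega(x,z)=e_\zeta(x)e_{-\omega}(z)$.

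For a fixed run and a fixed point $P$, equation (2.1) gives
$$\big\langle e_\omega(P)\,S(\psi_\omega)\big\rangle=\sum_ie_\zeta(U_i)\,1\{V_i=P\}=e_\zeta(\mathsf p(P)).$$
The centring terms disappear because $\tau(\cdot|U_i)$ is atomless. For the same reason, $\langle R_\omega(\psi_\omega)\rangle=0$. Thus (3.1) is the frequency average of (3.2), provided that the average can be exchanged with the expectation.

On the right of (3.2), the exchange follows from $|R_\omega(\psi_\omega)|\le C(1+K)$. On the left, cut each sum over calls at $i=m+n$. The resulting variables are bounded uniformly in $\omega$. They differ from $Y_\omega$ and $S(\psi_\omega)$ by at most $C\,(E_\tau(K-n)_+)^{1/2}$ in $L_2$, again uniformly in $\omega$. Hence the products $Y_\omega S(\psi_\omega)$ and their Gaussian averages are uniformly integrable, which justifies the exchange. $\square$

### 3.3. Lineages and roots

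We first show that an exact sampler of the filter is necessarily an exact sampler of the whole trajectory.

**Proposition 3.1.** *Suppose that the statistics $\hat X^{(1)},\dots,\hat X^{(N)}$ are i.i.d. with law $\pi_T^\tau$ for every $\tau\in\mathcal M$. Then their lineages*
$$\big(\mathsf p^T(\hat X^{(n)}),\dots,\mathsf p(\hat X^{(n)}),\hat X^{(n)}\big),\qquad n=1,\dots,N,$$
*lie in $\mathsf X^{T+1}$ a.s. and are i.i.d. with law $\Pi^\tau$.*

*Proof.* Adjoin independent paths $X^{(1)},\dots,X^{(N)}$ with law $\Pi^\tau$. By hypothesis,
$$E_\tau\Big[\prod_ne_{\omega_n}(\hat X^{(n)})-\prod_ne_{\omega_n}(X_T^{(n)})\Big]=0.$$
In each frequency $\omega_n$, this is a sum of type I with two terms. Applying Lemma 3.2 $T$ times for each $n$ gives
$$E_\tau\prod_{n=1}^N\prod_{t=0}^Te_{\omega_{n,t}}\big(\mathsf p^{T-t}(\hat X^{(n)})\big)=E_\tau\prod_{n=1}^N\prod_{t=0}^Te_{\omega_{n,t}}\big(X_t^{(n)}\big)$$
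for all frequencies. Setting all of them to zero shows that the lineages a.s. avoid $\dagger$. The identity then determines their joint characteristic function. $\square$

For bounded functions $b_1,\dots,b_T$ on $\mathsf X^2$, define
$$H_\omega=\sum_{i:\,t(i)\le T}e_\omega(O_i)\,b_{t(i)}^\tau(U_i,V_i).\tag{3.3}$$
This is the score of a perturbation that depends on the generation and the root of a call. Although $\mathcal M$ need contain no such perturbation, the conclusion of Lemma 3.1 extends to it.

**Proposition 3.2.** *Let $D$ be a bounded statistic with $E_\tau[D]=0$ for all $\tau\in\mathcal M$. Then $E_\tau[DH_\omega]=0$ for all $\tau\in\mathcal M$, all $\omega$ and all bounded measurable $b_1,\dots,b_T$.*

*Proof.* Let $b$ be a trigonometric polynomial. Apply Lemma 3.1 to the real and imaginary parts of $\psi(x,z)=e_\omega(x)b(x,z)$. This gives the case $j=0$ of
$$E_\tau\Big[D\sum_ib^\tau(U_i,V_i)\,e_\omega(\mathsf p^j(U_i))\Big]=0.\tag{3.4}$$
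Lemma 3.2 with $\xi=0$ extends (3.4) to every $j$.

Take $j=t-1$ and apply the lemma once more, with $\xi=\omega$ and $\zeta=0$. This gives (3.4) with the sum restricted to calls of generation greater than $t$. Subtracting the two identities yields
$$E_\tau\Big[D\sum_{i:\,t(i)=t}e_\omega(O_i)\,b^\tau(U_i,V_i)\Big]=0.\tag{3.5}$$

Now fix $\tau$. Since $E_\tau K<\infty$, the left side of (3.5) is the integral of $b$ against a finite complex measure on $\mathsf X^2$. The Fourier transform of this measure vanishes, so (3.5) holds for every bounded measurable $b$. Take $b=b_t$ and sum over $t$. $\square$

## 4. Lower bounds on the cost

### 4.1. The general bound

**Theorem 4.1.** *Assume A.1, and consider algorithms that satisfy A.2. The following bounds hold at every $\tau\in\mathcal M$.*

*(a) If an ordinary algorithm returns $N$ independent draws from the filter at time $T$ for every kernel in $\mathcal M$, then*
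$$E_\tau[K]\ \ge\ N\,\Lambda_T(\tau)^2.$$

*(b) If an ordinary algorithm returns a bounded estimator $\hat Z$ of the likelihood that is unbiased for every kernel in $\mathcal M$, then*
$$E_\tau[K]\,\operatorname{Var}_\tau(\hat Z/Z^\tau)\ \ge\ \Lambda_T(\tau)^2.$$

*(c) Every MCMC smoother with $\mathrm{IAT}(\tau)<\infty$ satisfies*
$$\bar K(\tau)\,\mathrm{IAT}(\tau)\ \ge\ \Lambda_T(\tau)^2.$$

*Proof.* Fix $\tau$ and $r\ge1$. Let $A_t=\{x:\chi_t(x)\ge1/r,\ \tau\beta_t(x)\ge1/r\}$. Define
$$b_t(x,z)=\frac1{\chi_t(x)}\Big(\frac{\beta_t(z)}{\tau\beta_t(x)}-1\Big)\quad\text{for }x\in A_t,$$
and $b_t(x,z)=0$ otherwise. These functions are bounded by some constant $B$, and they satisfy $b_t^\tau=b_t$ and $\tau(b_t^2)\le1$. Orthogonality of martingale increments gives
$$\|H_\omega\|_2\le(E_\tau K)^{1/2}+mB.\tag{4.1}$$

Put $G(x_{0:T})=\sum_tb_t(x_{t-1},x_t)$. By (2.3) and monotone convergence,
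$$\Lambda^{(r)}:=(G,\Pi^\tau)=\sum_tE_{\Pi^\tau}\big[(\chi_t1_{A_t})(X_{t-1})\big]\ \uparrow\ \Lambda_T(\tau)\qquad(r\to\infty).$$

Adjoin an independent path $X$, drawn either from the prior chain or from the smoothing distribution. Suppose that a bounded statistic $F$ of the original algorithm has the same mean as a bounded function $f(X)$, for every kernel in $\mathcal M$. The sum (3.3) for the enlarged algorithm is $H_\omega+e_\omega(X_0)G(X)$. Proposition 3.2 with $D=F-f(X)$, together with independence, gives
$$\operatorname{Cov}(F,H_\omega)=\operatorname{Cov}\big(f(X),\,e_\omega(X_0)G(X)\big).\tag{4.2}$$

*Part (b).* Use the prior chain, $F=\hat Z$, $f=\prod_tg_t(x_t)$ and $\omega=0$. Since $G$ has prior mean zero, the right side of (4.2) is $Z^\tau\Lambda^{(r)}$. By (4.1), the left side is at most $\operatorname{sd}(\hat Z)(E_\tau K)^{1/2}$. Let $r\to\infty$.

*Parts (a) and (c).* In both cases there are statistics $X_0^{(1)},\dots,X_0^{(N)}$, each distributed as the initial state under the smoothing distribution. In (a) they are the points $\mathsf p^T(\hat X^{(n)})$, which are independent by Proposition 3.1. In (c) they come from $N$ iterations in equilibrium.

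Let $X$ have the smoothing distribution, and take
$$F=\frac1N\sum_{n=1}^Ne_{-\omega}(X_0^{(n)}),\qquad f(X)=e_{-\omega}(X_0).$$
The right side of (4.2) differs from $\Lambda^{(r)}$ by at most $TB\,|E[e_{-\omega}(X_0)]|$. The law of $X_0$ is atomless, so by (2.1) we can choose $\omega$, independently of $N$, to make this error less than any given $\epsilon>0$. Then
$$\Lambda^{(r)}-\epsilon\le\operatorname{sd}(F)\,\big((E_\tau K)^{1/2}+mB\big).$$

In (a), we have $m=0$ and $\operatorname{sd}(F)\le N^{-1/2}$. In (c), we have $E_\tau K=N\bar K(\tau)$ with $m$ fixed. Applying the definition of IAT to the real and imaginary parts of $e_{-\omega}$ gives $\limsup_NN\operatorname{sd}(F)^2\le\mathrm{IAT}(\tau)$, and we let $N\to\infty$. In both cases the result follows as $\epsilon\to0$ and $r\to\infty$. $\square$

**Remark 4.1.** If an unrelated kernel acts at each time, part (b) is an instance of the sequential information inequality [20]. The theorem shows that reusing one kernel at all times brings no saving. Parts (a) and (c) depend on Section 3 even for unrelated kernels.

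### 4.2. Strongly mixing models

Let $\mathsf X=[0,1]^d$, with Lebesgue measure $\lambda$, and fix $\kappa>1$. Let $\mathcal M_\kappa$ be the class of kernels whose densities satisfy
$$\kappa^{-1}<\inf_{x,z}\tau(z|x)\le\sup_{x,z}\tau(z|x)<\kappa.$$
This class satisfies A.1. We use two conditions on the observations.

**A.3.** For all $t$, $\kappa^{-1}\le g_t\le1$.

**A.4.** For all $t$, $\operatorname{Var}_\lambda(g_t)\ge\sigma^2>0$.

Under A.3,
$$\sup\tau\beta_t\le\kappa^2\inf\tau\beta_t,\qquad\sup\beta_t\le\kappa^3\inf\beta_t.\tag{4.3}$$
The transitions (2.3) therefore have densities at least $\kappa^{-4}$. In particular, two filters with different priors are within $\rho^n$ in total variation after $n$ steps, where $\rho=1-\kappa^{-4}$.

**Lemma 4.1.** *Under A.3 and A.4, $\Lambda_T(\tau)\ge\sigma T/(2\kappa^{9/2})$ for every $\tau\in\mathcal M_\kappa$.*

*Proof.* Let $\bar\beta_t=\beta_t/(\beta_t,\lambda)$ and $v_t=\|\bar\beta_t-1\|_{L_2(\lambda)}$, so that $v_{T+1}=0$. The bounds on $\tau$ give
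$$\chi_t(x)^2\ge\kappa^{-3}v_t^2,\qquad\tau\bar\beta_{t+1}\ge\kappa^{-1},\qquad|\tau\bar\beta_{t+1}-1|\le\kappa v_{t+1}.$$
Moreover $g_t=a_t\bar\beta_t/\tau\bar\beta_{t+1}$, where $a_t=(\beta_t,\lambda)/(\beta_{t+1},\lambda)\le\kappa$. Hence
$$\sigma\le\|g_t-a_t\|_{L_2(\lambda)}\le\kappa^3(v_t+v_{t+1}).$$
Summing over $t$ gives $\sum_tv_t\ge\sigma T/(2\kappa^3)$, and the claim follows. $\square$

All three costs in Theorem 4.1 are therefore at least of order $T^2$ at every such model. Backward sampling has bounded autocorrelation time at cost $O(T)$ on these models [13, Proposition 2]. No simulator-based MCMC smoother satisfying A.2 can match it.

It is known that the conditional particle filter rarely updates the initial state unless it has many particles. The next result shows that this holds for every exact simulator-based kernel on path space.

**Corollary 4.1.** *Assume A.1–A.4 with $\mathcal M\subseteq\mathcal M_\kappa$. Let $X\mapsto X'$ be a simulator-based transition on $\mathsf X^{T+1}$ that preserves $\Pi^\tau$ for all $\tau\in\mathcal M$. Then, in equilibrium,*
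$$P_\tau(X_0'\ne X_0)\le C(\kappa,\sigma)\,\frac{1+\bar K(\tau)}{T^2}.$$

*Proof.* Call this probability $p$. Take $b_t(x,z)=\beta_t(z)/\tau\beta_t(x)-1$, so that $|b_t|\le\kappa^3$, and let $G=\sum_tb_t(X_{t-1},X_t)$. By Cauchy–Schwarz and Lemma 4.1,
$$E[G]=\sum_tE[\chi_t(X_{t-1})^2]\ge\Lambda_T^2/T\ge cT.$$
The minorization of (2.3) bounds the increments of the Doob martingale of $G$ by a constant. Hence $\|G-E[G]\|_4\le C\sqrt T$.

Treat $X$ as the warm start. Then $H_\omega=e_\omega(X_0)G+M_\omega$, where $\|M_\omega\|_2\le\kappa^3\bar K^{1/2}$. Apply Proposition 3.2 to $D_\omega=e_{-\omega}(X_0')-e_{-\omega}(X_0)$ and average over frequencies. Since $\langle E|D_\omega|^2\rangle=2p$, we obtain
$$E\big[G\,1\{X_0'\ne X_0\}\big]\le\kappa^3(2p\bar K)^{1/2}.$$
By Hölder's inequality, the left side is at least $cTp-Cp^{3/4}\sqrt T$. So either $p\le C\bar K/T^2$ or $p\le C/T^2$. $\square$

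### 4.3. Two simple examples

**Example 4.1.** Consider the linear Gaussian model
$$X_t=AX_{t-1}+\varepsilon_t,\qquad Y_t=BX_t+\varepsilon_t',$$
with independent standard Gaussian noises and $B\ne0$. The example in [5] is of this form.

The transition (2.3) is Gaussian with covariance at most $(I+B^\top B)^{-1}$. Project it on a leading eigenvector of $B^\top B$, which can only decrease the divergence. For $v\le1$, the chi-square divergence of $N(\mu,v)$ from $N(0,1)$ is at least $(v(2-v))^{-1/2}-1$. Therefore, for every observation record,
$$\Lambda_T^2\ge T^2\Big(\frac{1+\|B\|^2}{\sqrt{1+2\|B\|^2}}-1\Big).$$
Any method covered by Theorem 4.1, on any class that contains this kernel and satisfies A.1, has at least quadratic cost on this model.

**Example 4.2.** The constant in Theorem 4.1(b) is sharp. Run the bootstrap filter with $N_t=1+\lfloor n\chi_t\rfloor$ particles at time $t$, where $\chi_t^2=\operatorname{Var}_\nu(g_t)/(g_t,\nu)^2$ for a fixed atomless law $\nu$. Its likelihood estimator is bounded, and it is unbiased for every kernel.

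At the kernel $\tau(\cdot|x)=\nu$, these numbers $\chi_t$ agree with (2.4), and the relative variance is $\prod_t(1+\chi_t^2/N_t)-1$. Its product with the cost $\sum_tN_t$ tends to $\Lambda_T^2$ as $n\to\infty$.

## 5. Exact samplers

In this section $\mathsf X=[0,1]^d$, assumption A.3 holds and $\kappa$ is known. The constructions establish orders of growth, and their constants are too large for practical use.

### 5.1. A sampler with quadratic mean cost

**Theorem 5.1.** *Under A.3, there is an ordinary algorithm that returns a draw from $\Pi^\tau$ for every $\tau\in\mathcal M_\kappa$, with $E_\tau[K]\le C(\kappa)T^2$. If A.4 also holds, the least worst-case mean cost of $N$ independent draws from the filter over $\mathcal M_\kappa$ is of exact order $NT^2$.*

The idea is to replace the artificial atom of [15] by a product of shorter models whose normalizing constant is automatically of the right size.

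For a block of times $I=\{a+1,\dots,b\}$, let $Z_I$ and $\Pi_I$ be the likelihood and smoothing distribution of the model started from $\tau_0$ at time $a$. For a list $\mathcal A$ of blocks, let $Z_{\mathcal A}$ and $\Pi_{\mathcal A}$ be the corresponding products.

Run an independent bootstrap filter on each block, with $N$ particles and multinomial resampling. Select one path from each filter using its final weights. Let $q_{\mathcal A}(dx,dz)$ be the joint law of these paths and the product of the likelihood estimates. Let $q^c_{\mathcal A}(dz|x)$ be the law of the same product for the conditional filters, in which one particle is pinned to the given path. The basic identity of particle MCMC [1] is
$$z\,q_{\mathcal A}(dx,dz)=Z_{\mathcal A}\,\Pi_{\mathcal A}(dx)\,q^c_{\mathcal A}(dz|x).\tag{5.1}$$

**Lemma 5.1.** *Let $\mathcal A$ and $\mathcal B$ each have total length at most $2n$, and suppose that $1/2\le Z_{\mathcal A}/Z_{\mathcal B}\le2$. If $\Pi_{\mathcal B}$ can be sampled at mean cost $c_{\mathcal B}$, then $\Pi_{\mathcal A}$ can be sampled at mean cost at most $40(c_{\mathcal B}+C_0n^2)$, where $C_0$ depends only on $\kappa$.*

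*Proof.* Take $N=\lceil4\kappa^3n\rceil$. We first prove, as in [2, 17], that
$$\int z\,q^c_{\mathcal A}(dz|x)\le\mathrm e\,Z_{\mathcal A}\quad\text{for all }x,\tag{5.2}$$
and likewise for $\mathcal B$.

Consider one block, with its own backward functions $\beta_t$ and with $g_a$ replaced by 1. Let $\hat Z_t$ be the running likelihood estimate, with $\hat Z_{a-1}=1$, and put
$$\Gamma_t=\hat Z_{t-1}\,\frac1N\sum_l\beta_t(x_t^{(l)}).$$
Given the past, the value of $\beta_t$ at each free particle has mean
$$\sum_l\beta_{t-1}(x_{t-1}^{(l)})\Big/\sum_lg_{t-1}(x_{t-1}^{(l)}).$$
By (4.3), its value at the pinned particle is at most $\kappa^3$ times this mean. Thus $E\Gamma_t\le(1+\kappa^3/N)E\Gamma_{t-1}$, and similarly $E\Gamma_a\le(1+\kappa^3/N)Z_I$. Since $\Gamma_b=\hat Z_b$ and there are at most $4n$ factors over all blocks, (5.2) follows.

Define
$$r(x)=\iint\frac{z'}{z+z'}\,q^c_{\mathcal A}(dz|x)\,q_{\mathcal B}(dz').$$
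A coin with success probability $r(x)$ can be tossed with $O(n^2)$ calls. Two applications of Jensen's inequality, with (5.1) and (5.2), give
$$r(x)\ge\int\frac{z'\,q_{\mathcal B}(dz')}{\mathrm eZ_{\mathcal A}+z'}\ge\frac{Z_{\mathcal B}}{\mathrm e(Z_{\mathcal A}+Z_{\mathcal B})}>\frac1{10}.$$

Huber [11] showed that, for known $a>1$ and $\delta>0$ with $au\le1-\delta$, an $au$-coin can be simulated with at most $9.5a/\delta$ tosses of a $u$-coin on average. With $\epsilon=1/20$, we can therefore toss a $(1-r)/(1-\epsilon)$-coin. Following [15], draw $j\ge0$ with probability $\epsilon(1-\epsilon)^j$ and require $j$ successes in $j$ such tosses. This gives an $\epsilon/r(x)$-coin at mean cost $O(n^2)$.

Repeat the following trial until it succeeds.

1. Draw $y\sim\Pi_{\mathcal B}$ and $z'\sim q^c_{\mathcal B}(\cdot|y)$. Independently, draw $(x,z)\sim q_{\mathcal A}$.
2. With probability $z'/(z+z')$, declare failure.
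3. Otherwise, return $x$ with probability $\epsilon/r(x)$.

Applying (5.1) to both lists shows that the value $x$ reaching step 3 has subprobability law
$$\frac{Z_{\mathcal A}}{Z_{\mathcal B}}\,r(x)\,\Pi_{\mathcal A}(dx).$$
A trial thus succeeds with probability $\epsilon Z_{\mathcal A}/Z_{\mathcal B}\ge1/40$, and its output then has law $\Pi_{\mathcal A}$. Wald's identity gives the cost. $\square$

*Proof of Theorem 5.1.* Set $J=1280$. Split a block $I$ of length $n\ge J$ into consecutive blocks $I_1,\dots,I_J$ whose lengths differ by at most one. Let
$$\mathcal A=(I,I_2,\dots,I_{J-1}),\qquad\mathcal B=(I_1\cup I_2,\ I_2\cup I_3,\ \dots,\ I_{J-1}\cup I_J).$$

For $2\le j<J$, consider the ratios
$$\frac{Z_{I_1\cup\dots\cup I_{j+1}}}{Z_{I_1\cup\dots\cup I_j}}\qquad\text{and}\qquad\frac{Z_{I_j\cup I_{j+1}}}{Z_{I_j}}.$$
They are integrals of the same function, the conditional likelihood of the block $I_{j+1}$, against two filters that are within $\rho^{|I_j|}$ in total variation. By (4.3), they agree within a factor $1+\kappa^2\rho^{|I_j|}$. Multiplying over $j$ gives $1/2\le Z_{\mathcal A}/Z_{\mathcal B}\le2$ for all $n\ge n_0(\kappa)$, where we take $n_0\ge J$.

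We show by induction that every block of length $n$ can be sampled at mean cost at most $C_1n^2$. For $n<n_0$, rejection from the prior chain costs at most $n\kappa^n$. Choose $C_1\ge80C_0$ large enough to cover these cases.

For $n\ge n_0$, the blocks of $\mathcal B$ have length at most $4n/J$. By Lemma 5.1, we can sample $\Pi_{\mathcal A}$, and hence its first factor $\Pi_I$, at mean cost at most
$$40\big(JC_1(4n/J)^2+C_0n^2\big)=\tfrac12C_1n^2+40C_0n^2\le C_1n^2.$$
The last assertion follows by repeating the sampler $N$ times and using Theorem 4.1(a) with Lemma 4.1. $\square$

**Remark 5.1.** Applied to the last $O(\log(1/\epsilon))$ observations, this sampler returns a point whose law is within $\epsilon$ of $\pi_T^\tau$ in total variation. Its mean cost is $O(\log^2(1/\epsilon))$, whatever the value of $T$. On $\mathcal M_\kappa$, the growth with $T$ in Theorem 4.1(a) is thus entirely due to exactness.

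### 5.2. Exact sampling from the particle-kernel estimator

By Proposition 3.1, an exact sampler satisfying A.2 must return the end of a simulated lineage of length $T$. A kernel estimator can produce points that were never simulated, and so it can avoid this constraint, at the price of infinite mean cost.

Fix known constants $s>0$ and $L>1$. Let $\mathcal H$ consist of the kernels in $\mathcal M_\kappa$ whose densities have Hölder norm $\|\tau\|_{C^s(\mathsf X^2)}<L$. Put
$$\gamma=\frac s{2s+d},$$
the classical minimax exponent for pointwise density estimation.

**Theorem 5.2.** *Assume A.3.*

*(a) For each $T$, there is an ordinary algorithm that returns a draw from $\pi_T^\tau$ for every $\tau\in\mathcal H$ and satisfies*
$$P_\tau(K>n)\le Cn^{-\gamma},\qquad n\ge1,$$
*where $C$ depends only on $\kappa,s,L$ and $d$.*

*(b) Suppose that an ordinary algorithm returns a draw from $\pi_T^\tau$ for every $\tau\in\mathcal H$. If, for some $p>\gamma$, $E_\tau[K^p]<\infty$ for every $\tau\in\mathcal H$, then $K\ge T$ a.s. In particular, (a) fails for every exponent larger than $\gamma$.*

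*Proof.* Part (b) is proved in Appendix B. We prove (a) in three steps.

*Step 1: estimation.* Let $q_T(z)=\int\tau(z|x)\,\pi_{T-1}^\tau(dx)$ be the predictive density, and fix $z\in\mathsf X$.

For $k\ge1$, run a bootstrap filter with $\lceil k^{2s}\rceil$ particles up to time $T-1$. Start it from $\tau_0$ and use only the last $\lceil s\log k/\log(1/\rho)\rceil$ observations, or all of them if there are fewer. Under our assumptions, a bootstrap filter with $N$ particles estimates the integral of a bounded function $f$ with $L_2$ error at most $C(\kappa)\|f\|_\infty N^{-1/2}$, uniformly in time [8, Section 7.4]. Together with forgetting, this shows that the resulting mixture of the densities $\tau(z|x)$ is within $Ck^{-s}$ of $q_T(z)$ in $L_2$.

Draw $N(k)=\lceil k^{2s+d}\rceil$ points $x^{(l)}$ from this mixture and form the particle-kernel estimator
$$\frac1{N(k)}\sum_lk^d\phi\big(k(x^{(l)}-z)\big).$$
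Here $\phi$ is bounded, has integral one and has vanishing moments of orders $1,\dots,\lceil s\rceil-1$. It is supported in $[0,1/2]^d$, with its coordinates reflected so that $z+\operatorname{supp}\phi\subseteq\mathsf X$.

Conditionally on the mixture, the bias is $O(k^{-s})$ by Taylor's theorem and the variance is $O(k^d/N(k))$. Set
$$\mu=\frac{q_T(z)}{2\kappa}\in[\delta,1/2],\qquad\delta=\frac1{2\kappa^2}.$$
For each $\epsilon\in(0,1]$, we have obtained an estimator $\hat\mu(\epsilon)$ of $\mu$ with $L_2$ error at most $\epsilon$ and deterministic cost at most $C_2\epsilon^{-1/\gamma}$.

*Step 2: removal of the bias.* We combine successive corrections, as in the Bernoulli factory of [14], with a random choice of level, as in [18]. Since $1/\gamma>2$, there is an integer $B\ge1+1/\delta$ with
$$4\sum_{l\ge1}(2B^{2-1/\gamma})^l\le\tfrac12.$$
Put $\epsilon_j=B^{-j}$. Let $\Delta_0$ be the projection of $\hat\mu(\epsilon_1/2)$ on $[\delta,1/2]$. For $j\ge1$, let $\Delta_j$ be the projection on $[-\epsilon_j,\epsilon_j]$ of
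$$\hat\mu(\epsilon_{j+1}/2)-\sum_{i<j}\bar\Delta_{ij},$$
where $\bar\Delta_{ij}$ is the average of $4(2B^2)^{j-i}$ fresh copies of $\Delta_i$.

Write $r_j=\mu-\sum_{i<j}E\Delta_i$. We claim that $\|\Delta_j-r_j\|_2\le\epsilon_{j+1}$. This holds for $j=0$. If it holds for all $i<j$, then $|r_j|\le\epsilon_j$ and
$$\operatorname{Var}\sum_{i<j}\bar\Delta_{ij}\le\sum_{i<j}\frac{\epsilon_{i+1}^2}{4(2B^2)^{j-i}}\le\frac{\epsilon_{j+1}^2}4.$$
Projection on an interval containing $r_j$ does not increase the error, so the claim holds for $j$. In particular, $\sum_{j\ge0}E\Delta_j=\mu$.

The cost $c_j$ of $\Delta_j$ satisfies
$$c_j\le C_2(2B^{j+1})^{1/\gamma}+4\sum_{i<j}(2B^2)^{j-i}c_i.$$
By induction and the choice of $B$, we get $c_j\le2C_2(2B^{j+1})^{1/\gamma}$.

Choose a level $j\ge1$ with probability $\epsilon_j/\delta$, and no level with the remaining probability. Toss a coin with success probability $\Delta_0+\delta\Delta_j/\epsilon_j$, or $\Delta_0$ if no level was chosen. This number lies in $[0,1]$ and has mean $\mu$. The cost $K_1$ of the coin satisfies $P(K_1>n)\le Cn^{-\gamma}$.

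*Step 3: rejection.* Propose $z\sim\lambda$, and accept it if both this coin and a $g_T(z)$-coin succeed. The accepted point has density proportional to $g_Tq_T$, which is the filter density. Each trial succeeds with probability at least $\delta$. By Wald's identity,
$$P(K>n)\le\frac{E[K\wedge n]}n\le\frac{E[K_1\wedge n]}{\delta n}\le Cn^{-\gamma}.\qquad\square$$

## 6. Summary

Under A.1 and A.2, an exact simulator-based sampler of the filter must return the ends of simulated lineages, and those lineages have the smoothing distribution. The quantity $\Lambda_T^2$ bounds from below the cost of independent sampling, of bounded unbiased likelihood estimation and of MCMC smoothing.

For strongly mixing models with informative observations, this bound is of order $T^2$, and that order is attained. Under Hölder smoothness, kernel estimation gives exact draws whose cost is bounded in probability uniformly in time, with the optimal tail exponent $s/(2s+d)$.

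The lower bounds do not cover discrete state spaces or unbounded likelihood estimators. Nor do they cover methods that control the simulator's random numbers, such as those of [6, 7].

## Appendix A: Proof of Lemma 3.1

Write $E=E_\tau$ and $u_i=\psi^\tau(U_i,V_i)$. The run is a.s. finite under both kernels, so its likelihood ratio is
$$L_\theta=c(\theta)\prod_i(1+\theta u_i).$$
Here $c(\theta)$ is the ratio of the normalizing constants of the warm start. It is the reciprocal of a polynomial, and $c(0)=1$. We first show that
$$\theta^{-1}\big(\sqrt{L_\theta}-1\big)\to\tfrac12\big(S(\psi)+c'(0)\big)\quad\text{in }L_2.\tag{A.1}$$

Let $L_{\theta,n}$ be the likelihood ratio after $m+(n\wedge K)$ calls. For fixed $n$, the analogue of (A.1) holds by bounded convergence, and $L_{\theta,n}\le2$ for small $\theta$.

Use the inequalities $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Both likelihood ratios have mean one, and the $u_i$ with $i>m$ are martingale differences. Therefore
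$$E\big(\sqrt{L_{\theta,n}}-\sqrt{L_\theta}\big)^2\le E\Big[L_{\theta,n}\sum_{i>m+n}\big(-\theta u_i+\theta^2u_i^2\big)\Big]\le C\theta^2E(K-n)_+.$$
The tail of the score has second moment at most $CE(K-n)_+$. Letting $\theta\to0$ and then $n\to\infty$ proves (A.1).

Put $\ell=\sqrt{L_\theta}$. Since $E[(Y-\theta R)\ell^2]=0$ and $E[Y]=0$,
$$E\Big[\big((Y-\theta R)\ell+Y\big)\frac{\ell-1}\theta\Big]=E[R\ell].$$
By hypothesis and A.2, the variables $(Y-\theta R)\ell$ and $\sqrt{1+K}\,\ell$ are bounded in $L_2$. They converge a.s., and hence weakly in $L_2$, to $Y$ and $\sqrt{1+K}$.

By (A.1), the left side tends to $E[Y(S(\psi)+c'(0))]=E[YS(\psi)]$. Since $R/\sqrt{1+K}\in L_2$, the right side tends to $E[R]$. $\square$

## Appendix B: Proof of Theorem 5.2(b)

Let $1\le t\le T$. Suppose that a statistic $\hat X$ has the law of $X_t$ under $\Pi^\tau$, for every $\tau\in\mathcal H$. We prove that $\mathsf p(\hat X)$ lies in $\mathsf X$ a.s. and has the law of $X_{t-1}$. Applying this $T$ times to the output gives a lineage of $T$ distinct calls, so that $K\ge T$.

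**The perturbation.** We may assume that $\gamma<p<1/2$. Choose $s'>s$ such that
$$a:=d-s'(1/p-2)>0.$$
Fix $\tau\in\mathcal H$ and a real trigonometric polynomial $\alpha(x)$. Let $\eta\ge0$ be smooth, with integral one and support in the unit ball. For small $h>0$, put
$$\eta_v(z)=\eta\big((z-v)/h\big),\qquad\psi_v(x,z)=\alpha(x)\eta_v(z),\qquad\theta=h^{s'},\qquad\tau_v=(1+\theta\psi_v^\tau)\tau.$$
The perturbation has $C^s$ norm $O(h^{s'-s})$, so $\tau_v\in\mathcal H$ for all $v$ when $h$ is small.

Write $\mathcal I[F_v]=h^{-d}\int_{[-1,2]^d}F_v\,dv$. For $z,z'\in\mathsf X$, we have $\mathcal I[\eta_v(z)]=1$ and, boundedly as $h\to0$,
$$\mathcal I[\eta_v(z)\eta_v(z')]\to\|\eta\|_2^2\,1\{z=z'\}.\tag{B.1}$$

**The response of the target.** We have $\tau\eta_v=O(h^d)$, and $X_1,\dots,X_T$ have bounded densities under $\Pi^\tau$. Hence, uniformly in $v$ and in the path,
$$\frac{d\Pi^{\tau_v}}{d\Pi^\tau}=1+\theta\sum_{u=1}^T\psi_v(X_{u-1},X_u)+O(\theta^2+\theta h^d).$$
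The states $X_u$ are a.s. distinct, so (B.1) gives
$$\mathcal I\big[E_{\tau_v}\eta_v(\hat X)\big]=1+\theta\|\eta\|_2^2\,E_{\Pi^\tau}[\alpha(X_{t-1})]+o(\theta).\tag{B.2}$$

**The response of the algorithm.** Let
$$M_v=\theta^{-1}S\big(\log(1+\theta\psi_v^\tau)\big),\qquad\bar M=\mathcal I[\eta_v(\hat X)M_v].$$
The increments of the martingale $M_v$ equal $\psi_v(U_i,V_i)+O(\theta+h^d)$. For $q\ge2$, their conditional absolute $q$th moments are at most $C_qh^d$. The likelihood ratio $L_v$ of the run satisfies
$$L_v\ge1+\log L_v\ge1+\theta M_v-C\theta^2h^dK.$$

Let $n$ be the power of two in $[\theta^{-1/p},2\theta^{-1/p})$. Restricting to the event $\{K\le n\}$, we obtain
$$\mathcal I\big[E_{\tau_v}\eta_v(\hat X)\big]\ge1-P_\tau(K>n)+\theta E_\tau[\bar M;K\le n]-C\theta^2h^dE_\tau[K\wedge n].\tag{B.3}$$
Since $E_\tau[K^p]<\infty$, we have $P_\tau(K>n)=o(\theta)$ and
$$\theta h^dE_\tau[K\wedge n]\le Ch^dn^{1-2p}\le Ch^a.$$

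It remains to show that
$$E_\tau[\bar M;K\le n]\to\|\eta\|_2^2\,E_\tau[\alpha(\mathsf p(\hat X))].\tag{B.4}$$
On $\{K\le n_0\}$, for a fixed power of two $n_0$, the corresponding limit follows from (B.1) and bounded convergence.

To control larger values of $K$, use Jensen's inequality and then Rosenthal's martingale inequality [10, Theorem 2.12]. For any integer $l\ge1$,
$$E_\tau\big[|\bar M|^q;K\le l\big]\le C\,\mathcal I\big[E_\tau[|M_v|^q;K\le l]\big]\le C_qh^{-d}\big((lh^d)^{q/2}+lh^d\big).$$
Hölder's inequality now gives
$$E_\tau\big[|\bar M|;\,l/2<K\le l\big]\le C_q\big(h^{-d/q}(lh^d)^{1/2}+l^{1/q}\big)\,l^{-p+p/q}.$$
Choose $q$ so large that $(d+s')/q\le a/4$ and $(1+p)/q\le p/2$. Summing over powers of two $l\in(n_0,n]$ yields
$$E_\tau\big[|\bar M|;\,n_0<K\le n\big]\le C\big(h^{a/4}+n_0^{-p/2}\big).$$
Letting $h\to0$ and then $n_0\to\infty$ proves (B.4).

**Conclusion.** Comparing (B.2), (B.3) and (B.4), we obtain
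$$E_{\Pi^\tau}[\alpha(X_{t-1})]\ge E_\tau[\alpha(\mathsf p(\hat X))].$$
Replacing $\alpha$ by $-\alpha$ gives equality. The choice $\alpha=1$ shows that $\mathsf p(\hat X)\ne\dagger$ a.s., and the remaining choices identify its law. $\square$

## References

[1] Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B* **72** 269–342.

[2] Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24** 842–872.

[3] Asmussen, S., Glynn, P.W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2** 130–157.

[4] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 629–649.

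[5] Crisan, D. and Míguez, J. (2014). Particle-kernel estimation of the filter density in state-space models. *Bernoulli* **20** 1879–1929.

[6] Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.* **51** 2145–2169.

[7] Deligiannidis, G., Doucet, A. and Pitt, M.K. (2018). The correlated pseudomarginal method. *J. R. Stat. Soc. Ser. B* **80** 839–870.

[8] Del Moral, P. (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer.

[9] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D.J. and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

[10] Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

[11] Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25** 577–591.

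[12] Jacob, P.E. and Thiery, A.H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43** 769–784.

[13] Karjalainen, J., Lee, A., Singh, S.S. and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

[14] Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

[15] Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

[16] Lindsten, F., Bunch, P., Singh, S.S. and Schön, T.B. (2015). Particle ancestor sampling for near-degenerate or intractable state transition models. arXiv:1505.06356.

[17] Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* **42** 775–797.

[18] Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63** 1026–1043.

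[19] Webber, R.J., Aristoff, D. and Simpson, G. (2020). A splitting method to reduce MCMC variance. arXiv:2011.13899.

[20] Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* **18** 215–230.
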